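\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]

\newenvironment{proof}{\begin{trivlist}
\item[\hspace{\labelsep}{\bf Proof.}]}{\hfill $\Box$\end{trivlist}}

\title{\bf Decreasing rearrangements, pdf-related distributions and transform orders: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X$ and $Y$ have probability densities $f$ and $g$. For univariate densities with interval support and no flat zones, Di Crescenzo, Paolillo and Su\'arez-Llorens proved that the decreasing rearrangements are ordered in the convex transform order if and only if $f(X)$ and $g(Y)$ are ordered in the star order. We deduce this from a single identity: the quantile function of the rearrangement is the integral of the quantile function of $1/f(X)$. The identity follows in a few lines from the definition of rearrangement. The proof needs no regularity assumptions, so it also covers densities with flat zones and random vectors of any dimensions. The comparison of differential varentropies follows in the same generality.

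\medskip\noindent
{\bf Keywords}: Decreasing Rearrangement; Convex Transform Order; Star Order; Quantile Function; Differential Varentropy.

\medskip\noindent
{\bf Mathematics Subject Classification (MSC)}: 60E05; 60E15; 94A17
\end{abstract}

\section{Introduction}

The differential entropy and varentropy of a random variable $X$ with probability density function (pdf) $f$ depend only on the law of $f(X)$. Di Crescenzo {\em et al.}\ \cite{DPS} call this law the `pdf-related distribution' of $X$, and use it to compare information measures. Their main result (Theorem 5.1 of \cite{DPS}, numbered 4.3 in the first arXiv version) concerns random variables $X$ and $Y$ whose pdf's $f$ and $g$ have interval support and no flat zones. It states that
\begin{equation}\label{eq:main}
X^*\leq_c Y^* \quad\iff\quad f(X)\leq_* g(Y),
\end{equation}
where the pdf's of $X^*$ and $Y^*$ are the decreasing rearrangements $f^*$ and $g^*$, and $\leq_c$ and $\leq_*$ are the convex transform order and the star order.
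\par
The earlier work closest to this note is the following.
\\
(a) The proof of \eqref{eq:main} in \cite{DPS}, the only one known to us, starts from the formula
\begin{equation}\label{eq:hickey}
\mathbb P(X^*\leq t)=\mathbb P\big(f(X)>f^*(t)\big),
\end{equation}
quoted from Hickey \cite{Hickey}. It inverts this formula to find the quantiles of $f(X)$, and then applies the known criterion for $\leq_c$ in terms of densities evaluated at quantiles. Both \eqref{eq:hickey} and its inversion use the absence of flat zones.
\\
(b) The quantile of $X^*$ at level $p$ is the least volume of a set having probability $p$ under $f$, a quantity studied by Einmahl and Mason \cite{EM} and Polonik \cite{Polonik}. Cl\'emen\c{c}on and Thomas (cf.\ Proposition 2 of \cite{CT}) show that its derivative in $p$ is the reciprocal of the $(1-p)$-quantile of $f(X)$. They assume that $f$ is bounded with no flat zones, and that the distribution function of $f(X)$ is invertible. Our Lemma \ref{lem:key} is the integrated form of their formula, without these assumptions.
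\par
We simplify (a) by working in the opposite direction. The star order is already a statement about the quantiles of $f(X)$, so we take them as given and build $X^*$ from them. This is easy, because the volume of a level set of $f$ is the integral of $1/f(X)$ over the corresponding event. The argument in \cite{DPS} is itself short, and it ends with the same ratio of quantiles as ours. The saving is in what the proof rests on: we need neither \eqref{eq:hickey}, nor its inversion, nor any quoted result on rearrangements or stochastic orders. The restrictions on $f$ and $g$ then become unnecessary.
\par
The note is arranged as follows. Section \ref{sec:back} collects the basic notions. In Section \ref{sec:pdf} we recover the rearrangement from the pdf-related distribution, and in Section \ref{sec:orders} we deduce \eqref{eq:main}. Section \ref{sec:var} treats the varentropy. The whole proof of \eqref{eq:main} consists of Lemma \ref{lem:key} and Theorem \ref{th:main}.
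\par
Throughout, `increasing' and `decreasing' are meant in the weak sense, $=_{st}$ denotes equality in law, and $U$ is uniform on $(0,1)$.

\section{Background}\label{sec:back}

The quantile function of a cumulative distribution function (cdf) $K$ is $K^{-1}(p)=\inf\{y:K(y)\geq p\}$, $0<p<1$. It is increasing and left-continuous, and satisfies
\begin{equation}\label{eq:quantile}
K^{-1}(p)\leq y \quad\iff\quad p\leq K(y).
\end{equation}
In particular, $K^{-1}(U)$ has cdf $K$.

\begin{definition}\label{def:rearr}
\rm Let $X$ be a random vector with pdf $f:\mathbb R^n\to[0,\infty)$. For $c\geq0$, let $m(c)$ be the Lebesgue measure of $\{f>c\}$. The decreasing rearrangement of $f$ is
$$
f^*(x)=\sup\{c\geq 0: m(c)>x\},\qquad x>0,
$$
with $\sup\emptyset=0$. We write $X^*$ for a positive random variable with pdf $f^*$, and $F_*$ for its cdf.
\end{definition}

The classical fact that $f^*$ is a pdf will be a by-product of Lemma \ref{lem:key}. For a second random vector $Y$ with pdf $g$, the symbols $g^*$, $Y^*$ and $G_*$ have the analogous meaning.
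\par
Finally, the differential varentropy of $X$ is $V(X)=\mathrm{Var}[-\log f(X)]$ (cf.\ Fradelizi {\em et al.}\ \cite{FMW}). We set $V(X)=\infty$ when $\log f(X)$ is not square integrable.

\section{Pdf-related distributions and rearrangements}\label{sec:pdf}

Let $K$ be the cdf of $f(X)$, and put
\begin{equation}\label{eq:aA}
a(u)=K^{-1}(1-u),\quad 0<u<1,
\qquad
A(p)=\int_0^p\frac{{\rm d}u}{a(u)},\quad 0\leq p\leq 1.
\end{equation}
Then $a(U)=_{st}f(X)$. The function $a$ is decreasing and right-continuous, and it is positive since $f(X)>0$ almost surely. Hence $A$ is strictly increasing, and is Lipschitz on $[0,p]$ for each $p<1$, with $A(1)=\infty$ allowed. We may therefore use the substitution $x=A(u)$, ${\rm d}x={\rm d}u/a(u)$, in integrals of nonnegative Borel functions.

\begin{lemma}\label{lem:key}
For any pdf $f$, the quantile function of $X^*$ is $A$. More precisely, $F_*(A(p))=p$ for all $p\in(0,1)$.
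\end{lemma}
\begin{proof}
Let $c\geq0$. By \eqref{eq:quantile}, $a(u)>c$ if and only if $u<1-K(c)$. Since $a(U)=_{st}f(X)$, we get
$$
m(c)=\mathbb E\left[\frac{\mathbf 1_{\{f(X)>c\}}}{f(X)}\right]
=\int_{\{a>c\}}\frac{{\rm d}u}{a(u)}=A\big(1-K(c)\big).
$$
Thus, for $0<p<1$,
$$
m(c)>A(p) \quad\iff\quad 1-K(c)>p \quad\iff\quad a(p)>c,
$$
and Definition \ref{def:rearr} gives $f^*(A(p))=a(p)$. Substituting $x=A(u)$, we conclude that
$$
F_*(A(p))=\int_0^{A(p)}f^*(x)\,{\rm d}x=\int_0^p a(u)\,\frac{{\rm d}u}{a(u)}=p.
$$
\end{proof}

Note that $f^*(x)=0$ for $x\geq m(0)=A(1)$. So $f^*$ has integral $1$, and $F_*$ is an increasing homeomorphism from $(0,A(1))$, the interior of the support of $X^*$, onto $(0,1)$.

\begin{example}
\rm If $f(X)$ is uniform on $(0,1)$, then $a(u)=1-u$ and $A(p)=-\log(1-p)$, so that $X^*$ is standard exponential. The converse also holds, since $1/a$ is the right derivative of $A$. For unimodal pdf's, this is the criterion in Proposition 3.1 of \cite{DPS}.
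\end{example}

\section{The result on stochastic orders}\label{sec:orders}

We recall the two orders involved (see Shaked and Shanthikumar \cite{SS}, Section 4.B). Let $Z$ and $W$ be positive random variables with cdf's $F_Z$ and $F_W$.
\par
(i) When $Z$ and $W$ are absolutely continuous with interval supports, $Z\leq_c W$ means that $F_W^{-1}\circ F_Z$ is convex on the interior of the support of $Z$.
\par
(ii) $Z\leq_* W$ means that $F_W^{-1}(p)/F_Z^{-1}(p)$ is increasing in $p\in(0,1)$.
\par
Right-continuous quantile functions define the same order in (ii), as one sees by taking one-sided limits.

\begin{theorem}\label{th:main}
Let $X$ and $Y$ be random vectors, possibly of different dimensions, with arbitrary pdf's $f$ and $g$. Then
$$
X^*\leq_c Y^* \quad\iff\quad f(X)\leq_* g(Y).
$$
\end{theorem}
\begin{proof}
Define $b$ and $B$ from $g(Y)$ as in \eqref{eq:aA}, and let $r=a/b$. By (ii), the relation $f(X)\leq_* g(Y)$ says that $1/r(1-p)$ is increasing in $p$, that is, that $r$ is increasing.
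\par
For $x=A(p)$, $0<p<1$, Lemma \ref{lem:key} and the substitution $s=A(u)$ give
$$
G_*^{-1}(F_*(x))=B(p)=\int_0^p r(u)\,\frac{{\rm d}u}{a(u)}=\int_0^x r(F_*(s))\,{\rm d}s.
$$
The last integrand is right-continuous, so it is the right derivative of the integral at every point. Hence $G_*^{-1}\circ F_*$ is convex if and only if $r\circ F_*$ is increasing, which again says that $r$ is increasing.
\end{proof}

The next example shows a case covered by Theorem \ref{th:main} in which \eqref{eq:hickey} fails.

\begin{example}\label{ex:flat}
\rm For $\theta\geq 1/2$, consider the pdf
$$
f_\theta=\frac23\,\mathbf 1_{(0,1)}+\frac1{3\theta}\,\mathbf 1_{[1,1+\theta)},
$$
which is its own rearrangement. For $0<t<1$, the two sides of \eqref{eq:hickey} are $2t/3$ and $0$. Now take $f=f_\theta$ and $g=f_\eta$ with $\eta\geq\theta$. Then $r=1$ on $(0,2/3)$ and $r=\eta/\theta$ on $[2/3,1)$, so $f(X)\leq_* g(Y)$. Accordingly, $G_*^{-1}\circ F_*$ is piecewise linear and convex, with successive slopes $1$ and $\eta/\theta$.
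\end{example}

\section{Differential varentropy and stochastic orders}\label{sec:var}

In \cite{DPS}, the equivalence \eqref{eq:main} is used to compare varentropies by way of the dispersive order. We write out that standard step, which now applies to all pdf's.

\begin{corollary}\label{cor:var}
Let $X$ and $Y$ be random vectors with pdf's $f$ and $g$. If $X^*\leq_c Y^*$, then $V(X)\leq V(Y)$.
\end{corollary}
\begin{proof}
A variance, finite or not, is half the mean squared difference of two independent copies. Hence
$$
V(X)=\iint_{0<u<v<1}\left(\log\frac{a(u)}{a(v)}\right)^2{\rm d}u\,{\rm d}v,
$$
and likewise for $Y$ with $b$ in place of $a$. By Theorem \ref{th:main}, $a/b$ is increasing. Since $a$ is decreasing, we have $1\leq a(u)/a(v)\leq b(u)/b(v)$ for $u<v$, and the claim follows.
\end{proof}

For instance, the varentropy of $f_\theta$ in Example \ref{ex:flat} is $\frac29(\log 2\theta)^2$, which increases with $\theta\geq1/2$.

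\begin{remark}
\rm Let $X$ be a lifetime with cdf $F$, increasing failure rate, and a decreasing pdf on $(0,\infty)$. Let $Y$ be standard exponential. Then $X^*=_{st}X$, and $G_*^{-1}\circ F_*=-\log(1-F)$ is convex. Corollary \ref{cor:var} gives $V(X)\leq V(Y)=1$. Applied to a residual lifetime, this is Theorem 5.3 of \cite{DPS}, without the requirement that the pdf decrease strictly.
\end{remark}

\end{document}
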